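\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\PhiN}{\Phi_{\mathcal{N}}}
\newcommand{\Upop}{U_{\mathrm{pop}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

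\begin{document}

\title{Exact Tests of Basis Misspecification under Linearly Structured\\
Gaussian Noise: Three Realisations Suffice and Two Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grozavescu and Girolami check the basis of a repeated inverse problem by
projecting the data off the model range and applying John's sphericity test.
Their null is exact when the noise is white. We determine how far exactness
extends when the Gaussian noise covariance is known only to lie in a linear space
containing the identity, as when every sensor has its own variance. We consider
randomised tests of the projected data against Gaussian out-of-basis variation.
With three realisations, in any dimension, every variation outside the span of
the noise model gives some exact test power above its level. With one or two, an
informative exact test exists if and only if an associated phase retrieval problem
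is not injective. For unequal variances on $n$ sensors and a generic model range
of dimension $r$, the least number of realisations changes from one to two at
$r=n/2+O(1)$ and from two to three at $r=3n/4+O(\log n)$. It becomes infinite at
$r=n-\sqrt{2n}+O(1)$. Finally, let the sample size and the projected dimension $p$
grow, with a noise model of dimension $o(p^2)$. We construct a test that is exact
over the whole model. Against well-conditioned, randomly oriented local departures
from white noise, its limiting power is arbitrarily close to that of John's test.
\end{abstract}

\section{Introduction}

In a repeated linear inverse problem, independent fields $a_1,\dots,a_N$ are
measured by the same $n$ sensors, $y_i=Ha_i+\varepsilon_i$. A basis-restricted
prior asserts that every $a_i$ lies in the span of a fixed matrix $\Phi$. Let the
columns of $U_\perp$ be an orthonormal basis of the complement of
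$\range(H\Phi)$. If the assertion is true, then
\[
  z_i:=U_\perp^\top y_i=U_\perp^\top\varepsilon_i .
\]
\citet{gg2026} show that a fitted noise variance absorbs the extra energy that a
wrong basis puts into $z_i$. They therefore test the shape of the covariance of
$z_i$, using the statistic of \citet{john1971}. Under white Gaussian noise its null
law contains no unknown parameter.

As they point out, unequal or correlated sensor errors also trigger a rejection.
The obvious repair is a larger noise model. With one variance per sensor, the
null hypothesis becomes
\[
  z_i\sim\Nor\Big(0,\ \sum_{j=1}^n\sigma_j^2\,u_ju_j^\top\Big),
\]
where $u_j^\top$ is the $j$th row of $U_\perp$. The argument for exactness is
then lost. It conditions on a complete sufficient statistic, and the larger null
family has none in general. The same difficulty arises in the Behrens--Fisher
problem. We ask whether exact tests survive, how many realisations they need, and
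how much power they keep.

We prove four results, for Gaussian data and a noise covariance in a known linear
space that contains the identity.
\begin{itemize}\itemsep2pt
\item Three realisations suffice, whatever the dimension. Any out-of-basis
covariance outside the span of the projected noise model gives some exact test
power above its level (Theorem~\ref{thm:three}).
\item Three cannot be lowered. For $N\le2$ we give a necessary and sufficient
condition for an exact test on the complement to have non-constant power
(Theorem~\ref{thm:two}). When the condition fails, exact tests of the unprojected
data also lose all power as the in-span prior scale grows
(Corollary~\ref{cor:full}).
\item For unequal sensor variances and a generic model range, we find the least
number of realisations at every model rank outside one window of logarithmic width
(Theorem~\ref{thm:sensors}).
\item In large samples and dimension $p\to\infty$, exactness over $o(p^2)$ noise
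parameters costs arbitrarily little power against well-conditioned, randomly
oriented local alternatives (Theorem~\ref{thm:power}, Corollary~\ref{cor:john}).
\end{itemize}

Similar tests, phase retrieval and spectral synthesis are established subjects,
and Section~\ref{sec:related} says what we take from each. To our knowledge the
threshold of three, and the characterisation below it, are new.
Table~\ref{tab:status} lists the conditions behind each statement.

\begin{table}[t]
\caption{Status of the results. All assume independent centred Gaussian
realisations and allow randomised tests.}
\label{tab:status}
\begin{center}\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.34\textwidth}
                >{\raggedright\arraybackslash}p{0.13\textwidth}
                >{\raggedright\arraybackslash}p{0.43\textwidth}}
\toprule
result & status & conditions\\
\midrule
Thm.~\ref{thm:three}: three realisations suffice & \textsc{exact} &
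any $p$; any linear noise model containing $I_p$\\
Thm.~\ref{thm:two}: criterion for $N\le2$ & \textsc{exact} &
the same; tests on the complement\\
Thm.~\ref{thm:sensors}: unequal variances & \textsc{exact} &
almost every model range; one window undecided between two and three\\
Thm.~\ref{thm:power}(a): level & \textsc{exact} & any $N\ge12$ and any $p$\\
Thm.~\ref{thm:power}(b): power & \textsc{asymptotic} &
$N,p\to\infty$; $o(p^2)$ noise parameters; local alternatives of bounded
condition number\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Setup}\label{sec:setup}

Write $a_i=\Phi w_i+\xi_i$ with $\xi_i\perp\spn(\Phi)$, and put $G=H\Phi$,
$r=\rank G$ and $p=n-r$. The pairs $(\xi_i,\varepsilon_i)$ are i.i.d., with
$\xi_i\sim\Nor(0,K_\perp)$ independent of $\varepsilon_i\sim\Nor(0,\Gamma)$. The
matrix $Z\in\R^{N\times p}$ with rows $z_i^\top$ then has i.i.d.\ $\Nor(0,\Sigma)$
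rows, where
\[
  \Sigma=\Sigma_0+A,\qquad \Sigma_0=U_\perp^\top\Gamma U_\perp,\qquad
  A=U_\perp^\top HK_\perp H^\top U_\perp .
\]
A correct basis gives $A=0$.

The unknown $\Gamma$ is positive definite and ranges over a non-empty, relatively
open subset of a linear space containing $I_n$. Diagonal, banded and Toeplitz
matrices are examples, as are their sums. Hence $\Sigma_0$ ranges over a
non-empty, relatively open subset $\Omega$ of a linear space $L\subset\Sym_p$ with
$I_p\in L$. White noise is the case $L=\spn(I_p)$.

We use the inner product $\ip XY=\tr(X^\top Y)$, with norm $\|\cdot\|_F$, and
write $\|\cdot\|$ for the spectral norm. The orthogonal projections of $\Sym_p$
onto $L$ and $L^\perp$ are $P_L$ and $\Pi$. Let $\cP_k$ be the set of positive
semidefinite matrices of rank at most $k$, and let
\[
  \cD_k:=\cP_k-\cP_k
  =\{B\in\Sym_p:\ B\text{ has at most $k$ positive and at most $k$ negative eigenvalues}\}.
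\]
By polarisation, $\Theta^\top\Xi+\Xi^\top\Theta\in\cD_k$ for all
$\Theta,\Xi\in\R^{k\times p}$.

Fix $\alpha\in(0,1)$ and put $\alpha_*=\min(\alpha,1-\alpha)$. A \emph{test} is a
measurable rejection probability $\phi(Z)\in[0,1]$. It is \emph{exact} if
$\E_\Sigma\phi=\alpha$ for all $\Sigma\in\Omega$. It is \emph{informative} if
$\E_\Sigma\phi\ne\alpha$ for some positive definite $\Sigma$. Every unbiased
level-$\alpha$ test is exact, as one sees by letting $A\to0$.

\begin{proposition}[Blind spot]\label{prop:blind}
For any $N$, an exact test has power $\alpha$ at every positive definite
$\Sigma\in L$. In particular it has power $\alpha$ whenever $A\in L$.
\end{proposition}

\begin{proof}
The power is real analytic on the convex set of positive definite elements of $L$,
and it is constant on the open subset $\Omega$.
\end{proof}

For white noise this is the isotropic blind spot of \citet{gg2026}.

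\section{Three Realisations Suffice}\label{sec:three}

For $B\in L^\perp$ the statistic $z_1^\top Bz_1$ has mean zero throughout the null.
A test needs a \emph{bounded} statistic with this property, and ordinary
truncation introduces a bias that depends on $\Sigma_0$. We truncate one
realisation according to the size of two others, and then average over rotations
of the three.

Let $Z\in\R^{3\times p}$, $B\in\Sym_p$ and $C=ZBZ^\top$. For a unit vector
$\omega\in\R^3$, let $C_\omega$ be the compression of $C$ to the plane
$\omega^\perp$. With $d\omega$ the uniform probability measure on the sphere,
define
\begin{equation}\label{eq:t}
  t_B(Z):=\int \omega^\top C\omega\;\mathbf 1\{\|C_\omega\|\le1\}\,d\omega .
\end{equation}

\begin{lemma}[Truncation that preserves the sign of the mean]\label{lem:trunc}
For every $p$ and every $B\in\Sym_p$:
\textbf{(a)} $|t_B(Z)|\le3$ for all $Z$.
\textbf{(b)} If $\|C\|\le1$, then $t_B(Z)=\frac13\tr C$.
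\textbf{(c)} For positive definite $\Sigma$,
$\E_\Sigma t_B=\pi_B(\Sigma)\,\ip B\Sigma$ with $\pi_B(\Sigma)>0$.
\end{lemma}

\begin{proof}
(a) Let $c_1\ge c_2\ge c_3$ be the eigenvalues of $C$. Changing the sign of $B$ if
necessary, assume $c_1=\|C\|$. The claim is clear if $c_1\le3$, so let $c_1>3$.
Suppose that the eigenvalues $\mu_1,\mu_2$ of $C_\omega$ lie in $[-1,1]$. By
interlacing, $c_3\le c_2\le1$, so
\[
  g:=\sqrt{(c_1-c_2)(c_1-c_3)}\ \ge\ c_1-1 .
\]
Let $\omega_1$ be the coordinate of $\omega$ along the leading eigenvector of $C$.
The cofactor identity
$\det(xI_2-C_\omega)=\omega^\top\operatorname{adj}(xI_3-C)\,\omega$ at $x=c_1$ reads
\[
  (c_1-\mu_1)(c_1-\mu_2)=g^2\omega_1^2 .
\]
Thus $|\omega_1|$ lies in $[(c_1-1)/g,\,(c_1+1)/g]$, an interval of length at most
$2/(c_1-1)$. On the sphere in $\R^3$ the variable $|\omega_1|$ is uniform on
$[0,1]$. Hence $|t_B|\le2c_1/(c_1-1)\le3$.

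(b) The indicator is identically one.

(c) For fixed $\omega$, rotate the rows of $Z$ so that $\omega$ becomes the first
coordinate vector. This preserves the law of $Z$. The integrand becomes
$z_1^\top Bz_1\,\mathbf 1\{\|Z'BZ'^\top\|\le1\}$, where $Z'$ holds the other two
rows. The factors are independent, and
$\pi_B(\Sigma):=\Pr(\|Z'BZ'^\top\|\le1)$ is positive.
\end{proof}

\begin{theorem}[Three realisations]\label{thm:three}
\textbf{(a)} Let $N\ge3$. For each $B\in L^\perp$ there is an exact test such that
$\E_\Sigma\phi-\alpha$ has the sign of $\ip B\Sigma$ at every positive definite
$\Sigma$. Hence for every $A\notin L$ some exact test has power above $\alpha$ at
$\Sigma_0+A$ for all $\Sigma_0\in\Omega$.
\textbf{(b)} If $N\ge6$, a single exact test has power above $\alpha$ at every
positive definite $\Sigma\notin L$.
\end{theorem}

\begin{proof}
(a) Apply $\phi=\alpha+\alpha_*t_B/3$ to the first three rows. For the second
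claim take $B=\Pi A$, so that $\ip B{\Sigma_0+A}=\|\Pi A\|_F^2$.

(b) We may assume $L^\perp\neq\{0\}$. Let $B_1,\dots,B_J$ be a basis of $L^\perp$,
and let $Z_1,Z_2$ be disjoint triples of rows. The test
$\alpha+\frac{\alpha_*}{9J}\sum_jt_{B_j}(Z_1)\,t_{B_j}(Z_2)$ has power
$\alpha+\frac{\alpha_*}{9J}\sum_j\pi_{B_j}(\Sigma)^2\ip{B_j}\Sigma^2$.
\end{proof}

\begin{remark}[A scale-free version]
The tests can be made invariant under $Z\mapsto cZ$. Let $p\ge2$, let
$l_1\ge l_2\ge l_3$ be the eigenvalues of $ZZ^\top$, and let $\nu_1\ge\nu_2$ be
those of its compression to $\omega^\perp$. Replace the indicator in
\eqref{eq:t} by $\nu_1\nu_2/(\nu_1+\nu_2)^3$. This is an almost surely positive,
integrable function of the other two rotated rows, so (c) persists. In the
eigenbasis of $ZZ^\top$ we have $\nu_2\le l_2$ and
$\nu_1+\nu_2=\sum_il_i(1-\omega_i^2)\ge l_1(1-|\omega_1|)+l_2|\omega_1|$. The new
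statistic is therefore bounded in absolute value by
$\|B\|\int_0^1l_1l_2\,\{l_1(1-x)+l_2x\}^{-2}\,dx=\|B\|$.
\end{remark}

\section{A Lower Bound for One and Two Realisations}\label{sec:two}

With two rows the sphere in \eqref{eq:t} is a circle, and the average can grow
like $\|C\|^{1/2}$. The next theorem shows that no other construction works for
all $L$.

\begin{theorem}[One and two realisations]\label{thm:two}
Let $N\in\{1,2\}$. An informative exact test exists if and only if
$L^\perp\cap\cD_N\ne\{0\}$.
\end{theorem}

The condition says that two different matrices in $\cP_N$ have the same
projection on $L$. When $L=\spn\{u_ju_j^\top\}$ and $N=1$, it says that the numbers
$|u_j^\top\theta|$ fail to determine every $\theta\in\R^p$ up to sign. For $N=2$,
it says that they fail to determine every $\theta\in\mathbb C^p$ up to phase and
conjugation. Informative exact tests exist precisely when phase retrieval fails.

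For a small example, take $p=6$ and let $L^\perp$ be spanned by
$\operatorname{diag}(1,1,1,-1,-1,-1)$. The hypothesis is that two groups of three
correlated variables have equal total variance. It has an informative exact test
from three observations and none from two.

\begin{proof}
\emph{Sufficiency.} Let $0\ne B=\Theta_2^\top\Theta_2-\Theta_1^\top\Theta_1\in L^\perp$
with $\Theta_1,\Theta_2\in\R^{N\times p}$. Since
$\E_\Sigma\cos\ip\Theta Z=\exp(-\frac12\ip\Sigma{\Theta^\top\Theta})$, the test
\begin{equation}\label{eq:cos}
  \phi=\alpha+\tfrac12\alpha_*\big(\cos\ip{\Theta_1}Z-\cos\ip{\Theta_2}Z\big)
\end{equation}
has $\E_\Sigma\phi-\alpha$ of the same sign as $\ip B\Sigma$.

For necessity, assume $L^\perp\cap\cD_N=\{0\}$ and let $\phi$ be exact. Put
$f(Z)=\int_{O(N)}\phi(OZ)\,dO-\alpha$. Then $|f|\le1$ and
$\E_\Sigma f=\E_\Sigma\phi-\alpha$ for every $\Sigma$. We show that $f=0$ almost
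everywhere. Let $T$ be the Fourier transform of $f$, so that
\begin{equation}\label{eq:pm}
  T(\psi)=\int f\,\hat\psi,\qquad |T(\psi)|\le\|\hat\psi\|_1
\end{equation}
for Schwartz functions $\psi$ on $\R^{N\times p}$. Averaging $\psi$ over $O(N)$
does not change $T(\psi)$, so it is enough to consider invariant $\psi$. Write
$q(\Theta)=P_L(\Theta^\top\Theta)$. Because $I_p\in L$, we have
$\tr q(\Theta)=\|\Theta\|_F^2$, and $q$ is proper.

\emph{Step 1: $T(g\circ q)=0$ for every $g\in C_c^\infty(L)$.} For $\zeta\in L+iL$
with positive definite real part, let
$e_\zeta(\Theta)=\exp(-\frac12\tr(\zeta\,\Theta^\top\Theta))$. The function
$\zeta\mapsto T(e_\zeta)$ is holomorphic on this tube. On $\Omega$ it equals
$(2\pi)^{Np}\E_\zeta f=0$, so it vanishes identically. Fourier inversion on $L$,
applied to $M\mapsto g(M)e^{\tr M/2}$, gives
\[
  g\circ q=\int_L\gamma(Y)\,e_{I_p+iY}\,dY
\]
with $\gamma$ rapidly decreasing. Each Schwartz seminorm of $e_{I_p+iY}$ grows
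polynomially in $Y$. We may therefore apply $T$ under the integral.

\emph{Step 2: functions supported on matrices of full rank.} Let $1\le k\le N$,
and let $\psi\in C_c^\infty(\R^{k\times p})$ be $O(k)$-invariant and supported on
matrices of rank $k$. We claim that $\psi(\Theta)=g(P_L(\Theta^\top\Theta))$ on all
of $\R^{k\times p}$, for some $g\in C_c^\infty(L)$ that vanishes near $0$.

On matrices of rank $k$, the map $\Theta\mapsto\Theta^\top\Theta$ is a submersion
onto the manifold $\cP_k\setminus\cP_{k-1}$, and its fibres are the $O(k)$-orbits.
So $\psi$ descends to a smooth, compactly supported function on that manifold.
Differences of points of $\cP_k$ lie in $\cD_k$, and so do the tangent vectors
$\Theta^\top\Xi+\Xi^\top\Theta$. Hence $P_L$ is injective on $\cP_k$ and is an
immersion on $\cP_k\setminus\cP_{k-1}$. It preserves the trace, so it is proper on
$\cP_k$. It therefore embeds $\cP_k\setminus\cP_{k-1}$ as a closed submanifold of
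the open set $L\setminus P_L(\cP_{k-1})$. Any smooth extension with compact support
in this open set is a suitable $g$.

Taking $k=N$ and using Step 1, we find that $T$ is supported on matrices of rank
less than $N$. If $N=1$, go to Step 4.

\emph{Step 3: removing the rank-one matrices when $N=2$.} Denote the rows of
$\Theta$ by $\theta,\eta$. Let $\psi\in C_c^\infty(\R^{2\times p}\setminus\{0\})$ be
$O(2)$-invariant. We show that $T(\psi)=0$.

Apply Step 2 with $k=1$ to $\theta\mapsto\psi(\theta,0)$, and subtract the resulting
$g\circ q$ from $\psi$. By Step 1 this does not change $T(\psi)$, so we may assume
$\psi(\theta,0)=0$. Invariance also gives $\psi(\theta,-\eta)=\psi(\theta,\eta)$.
By Taylor's formula,
\begin{equation}\label{eq:second}
  \psi(\theta,\eta)=\sum_{j,l}\eta_j\eta_l\,\psi_{jl}(\theta,\eta)
\end{equation}
with smooth $\psi_{jl}$. Put
\[
  \Lambda=|\theta|^2|\eta|^2-(\theta^\top\eta)^2,\qquad
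  w=|\theta|^2-|\eta|^2+2i\,\theta^\top\eta,\qquad\text{so that}\quad
  |w|^2=\|\Theta\|_F^4-4\Lambda .
\]
The function $\Lambda$ is invariant and vanishes exactly on matrices of rank at
most one. Rotating the rows through an angle $\beta$ multiplies $w$ by
$e^{2i\beta}$. Choose $\chi,\kappa\in C_c^\infty(-1,1)$ with $\chi=1$ near $0$ and
$\int\kappa=2\pi$. With $\arg w\in(-\pi,\pi]$, define
\[
  \psi_\epsilon=\psi\cdot\chi(\Lambda/\epsilon^2)\cdot
  \epsilon^{-1}\kappa(\epsilon^{-1}\arg w).
\]
For small $\epsilon$, $|w|$ is bounded away from zero on the support of
$\psi\chi(\Lambda/\epsilon^2)$, so $\psi_\epsilon$ is smooth. The last factor
averages to one over rotations. Also, $\psi\cdot(1-\chi(\Lambda/\epsilon^2))$ is
supported on matrices of rank two. Therefore
\begin{equation}\label{eq:same}
  T(\psi_\epsilon)=T\big(\psi\,\chi(\Lambda/\epsilon^2)\big)=T(\psi).
\end{equation}

On the support of $\psi_\epsilon$, the norm $\|\Theta\|_F$ is bounded above and
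below, and
\[
  2|\eta|^2=\big(\|\Theta\|_F^2-|w|\big)+|w|\,(1-\cos\arg w)=O(\epsilon^2).
\]
So, for small $\epsilon$, the rescaled functions
\[
  \epsilon^{-1}\psi_\epsilon(\theta,\epsilon\eta)
  =\frac{\psi(\theta,\epsilon\eta)}{\epsilon^2}\;
   \chi\big(\Lambda(\theta,\eta)\big)\;
   \kappa\Big(\frac{\arg w(\theta,\epsilon\eta)}{\epsilon}\Big)
\]
are supported in one compact subset of $\{\theta\ne0\}$. Their derivatives of
each order are bounded uniformly in $\epsilon$. For the first factor this follows
from \eqref{eq:second}. For the third it holds because $\arg w$ is smooth near
$\{\theta\neq0,\ \eta=0\}$ and vanishes on that set. The Fourier transforms of the
rescaled functions are thus bounded in $L^1$. The $L^1$ norm of a Fourier transform
is unchanged by an invertible linear change of variables, so
$\|\hat\psi_\epsilon\|_1=O(\epsilon)$. Now \eqref{eq:pm} and \eqref{eq:same} give
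$T(\psi)=0$.

\emph{Step 4: conclusion.} The distribution $T$ is supported at the origin, so $f$
is almost everywhere a polynomial. It is bounded, hence constant. Its mean under
the null is zero, so $f=0$.
\end{proof}

When $L^\perp\ne\{0\}=L^\perp\cap\cD_2$, the proof shows that the null family of
$Z^\top Z$ is boundedly complete for $N\le2$. It is never complete, since
$\ip B{Z^\top Z}$ has mean zero for $B\in L^\perp$. By Lemma~\ref{lem:trunc},
bounded completeness is lost at the third observation.

\citet{gg2026} work in the regime where the in-span prior scale dominates the
noise. In the limit of that regime, keeping the discarded coordinates does not
help.

\begin{corollary}[Unprojected data]\label{cor:full}
Let $N\le2$ and $L^\perp\cap\cD_N=\{0\}$. Let the $w_i$ be i.i.d.\
$\Nor(0,\tau^2I)$, independent of everything else. Suppose that
$\phi(y_1,\dots,y_N)\in[0,1]$ has mean $\alpha$ when $K_\perp=0$, for every $\tau>0$
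and every $\Gamma$ in the noise model. Then for each such $\Gamma$ and each
$K_\perp$, its power tends to $\alpha$ as $\tau\to\infty$.
\end{corollary}

\begin{proof}
For $Y\in\R^{N\times n}$ let $\phi_\tau(Y)=\E\,\phi(Y+\tau WG^\top)$, where $W$ is a
standard Gaussian matrix. The power of $\phi$ is the integral of $\phi_\tau$ against
the density of $N$ independent $\Nor(0,\Gamma+HK_\perp H^\top)$ rows. Every sequence
$\tau\to\infty$ has a subsequence along which $\phi_\tau$ converges weak-$*$ in
$L^\infty$ to some $\phi_\infty$ with values in $[0,1]$. For fixed $W_0$, the total
variation distance between $\tau W$ and $\tau W+W_0$ tends to zero. So
$\phi_\infty$ is invariant, as a distribution, under all translations by
$W_0G^\top$, and it agrees almost everywhere with a function of $YU_\perp$. This
function is an exact test. By Theorem~\ref{thm:two} its power, which is the
subsequential limit in question, is $\alpha$.
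\end{proof}

\section{Unequal Sensor Variances}\label{sec:sensors}

Now let $\Gamma$ be an arbitrary positive diagonal matrix, so that
$L=\spn\{u_ju_j^\top:j\le n\}$. Let $N_*$ be the least $N$ that admits an
informative exact test. The results above give $N_*\in\{1,2,3,\infty\}$. Write
$s(k)$ for the number of ones in the binary expansion of $k$.

\begin{lemma}[Small noise models]\label{lem:top}
Let $p\ge3$. If $L$ is any subspace of $\Sym_p$ with $\dim L<4p-7-2s(p-2)$, then
$L^\perp\cap\cD_2\ne\{0\}$.
\end{lemma}

Appendix~\ref{app:top} gives the proof.

\begin{theorem}[Least number of realisations]\label{thm:sensors}
Let $1\le r<n$ and $p=n-r$. For Lebesgue-almost every $G\in\R^{n\times r}$:
\begin{itemize}\itemsep0pt
\item[\textbf{(a)}] $N_*=1$ if and only if $n\le2p-2$;
\item[\textbf{(b)}] $N_*=2$ if $p\ge3$ and $2p-1\le n<4p-7-2s(p-2)$;
\item[\textbf{(c)}] $N_*=3$ if $4p-6\le n<p(p+1)/2$;
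\item[\textbf{(d)}] $N_*=\infty$ if and only if $n\ge p(p+1)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $L^\perp=\{B:u_j^\top Bu_j=0\text{ for all }j\}$. Replacing $U_\perp$ by any
other basis of its column space changes $L^\perp$ by a congruence, which preserves
each $\cD_k$. For Gaussian $G$ that column space is uniformly distributed. We may
therefore take the $u_j$ to be independent standard Gaussian vectors.

(a) The non-zero elements of $\cD_1$ are the matrices $ab^\top+ba^\top$ with
$a,b\ne0$. Such a matrix lies in $L^\perp$ exactly when each $u_j$ is orthogonal to
$a$ or to $b$. Two hyperplanes can cover $n$ vectors in general position if and only
if $n\le2(p-1)$. Apply Theorem~\ref{thm:two}.

(b) Combine (a), Theorem~\ref{thm:two} and Lemma~\ref{lem:top}, using $\dim L\le n$.

(d) A proper subspace of $\Sym_p$ contains $u_ju_j^\top$ with probability zero. So
$\dim L=\min\{n,p(p+1)/2\}$ almost surely. Apply Proposition~\ref{prop:blind} and
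Theorem~\ref{thm:three}.

(c) The inequalities and $r\ge1$ force $p\ge5$. Symmetric matrices of unit norm and
rank at most four form a semialgebraic set of dimension $4p-7$. For each such $B$,
the set $\{u:u^\top Bu=0\}$ has dimension at most $p-1$. The tuples
$(u_1,\dots,u_n)$ for which some such $B$ lies in $L^\perp$ therefore form a
semialgebraic set of dimension at most $4p-7+n(p-1)<np$. This is a null set.
Theorem~\ref{thm:two} gives $N_*\ge3$, and (d) gives $N_*<\infty$.
\end{proof}

Substituting $p=n-r$ gives the three thresholds in the abstract. In case (d) the
sensor variances absorb every sufficiently small $A$.

The count in (c) also shows that $L^\perp\cap\cD_N=\{0\}$ for almost every $G$
whenever $n\ge2Np$. The test \eqref{eq:cos}, which compares two contrasts of equal
null variance, thus needs $N>n/(2p)$. This can be of order $\sqrt n$ within case
(c), where Theorem~\ref{thm:three} needs three.

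\section{An Exact Test with Nearly John's Power}\label{sec:power}

The tests of Section~\ref{sec:three} establish existence, but they are weak. By
Lemma~\ref{lem:trunc}(b), the truncation leaves a small quadratic form untouched.
We use this to build a rejection probability from many small increments, each
bounded and each exactly centred under the null.

\paragraph{The statistic.} Let $N\ge12$, $k=\lfloor\sqrt N\rfloor$ and
$m=\lfloor(N-2k)/3\rfloor$. Estimate $\tr\Sigma^2$ from the first $2k$ rows by
$\hat a=k^{-1}\sum_{j\le k}(z_{2j-1}^\top z_{2j})^2$. Split the next $3m$ rows into
triples $Z_1,\dots,Z_m$, and put
\[
  Y_i=\tfrac13\Pi(Z_i^\top Z_i),\qquad
  B_i=\frac3{m\hat a}\sum_{j<i}Y_j,\qquad
  D_i=\ip{B_i}{Y_i}=\tfrac13\tr(Z_iB_iZ_i^\top),\qquad
  X_i=\sum_{j\le i}D_j .
\]

\paragraph{Decision rule.} Let $\PhiN$ be the standard normal distribution function
and $z_\alpha=\PhiN^{-1}(1-\alpha)$. Fix $\delta\in(0,1)$. Put $s_i=(i/m)^2$,
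$b=\delta\alpha_*/6$ and
\[
  F(s,x)=\PhiN\Big(\frac{x-z_\alpha\sqrt{1+\delta}}{\sqrt{1+\delta-s}}\Big),\qquad
  \lambda_i=(1-\delta)\,\partial_xF(s_{i-1},X_{i-1}).
\]
Starting from $V_0=\alpha$, set
\begin{equation}\label{eq:V}
  V_i=V_{i-1}+b\;t_{\lambda_iB_i/b}(Z_i)\;\mathbf 1\{3b\le V_{i-1}\le1-3b\}.
\end{equation}
Reject with probability $\phi_\delta:=V_m$.

\begin{theorem}[Level and power]\label{thm:power}
\textbf{(a)} For every $N\ge12$, $p$ and $L$, the rule $\phi_\delta$ is an exact
test, invariant under $Z\mapsto cZ$.

\textbf{(b)} Let $N,p\to\infty$ at any relative rate, with $\dim L=o(p^2)$. Suppose
that $\Sigma$ has bounded condition number and that
\[
  \frac N2\,\frac{\|\Pi\Sigma\|_F^2}{\tr\Sigma^2}\to h\in[0,\infty).
\]
Then
\begin{equation}\label{eq:limit}
  \E_\Sigma\phi_\delta\to
  \delta\alpha+(1-\delta)\,\PhiN\Big(\frac h{\sqrt{1+\delta}}-z_\alpha\Big).
\end{equation}
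\end{theorem}

\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:trunc}(a), each step in \eqref{eq:V} has size at most $3b$, so
$V_i\in[0,1]$. The matrix $\lambda_iB_i/b$ lies in $L^\perp$ and depends only on
earlier rows. By Lemma~\ref{lem:trunc}(c), $(V_i)$ is a martingale whenever
$\Sigma\in L$, and so $\E_\Sigma V_m=\alpha$. The data enter only through the
matrices $Z_iB_iZ_i^\top$, which are unchanged by scaling.
\end{proof}

Part (b) is proved in Appendix~\ref{app:power}. Since $\Pi\Sigma=\Pi A$, the signal
is the part of the out-of-basis covariance orthogonal to the noise model.

To compare with John's test, let $\Upop=p\tr\Sigma^2/(\tr\Sigma)^2-1$. Suppose that
$p/N$ has a finite positive limit, the normalised spectra are bounded, and
$N\Upop/2\to h$. Then John's test has limiting power $\PhiN(h-z_\alpha)$
\citep[Appendix~H]{gg2026}. This is the limit of \eqref{eq:limit} as $\delta\to0$.

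\begin{corollary}[Typical orientations]\label{cor:john}
Let $N,p\to\infty$ with $\dim L=o(p^2)$. Let $\Sigma$ have Haar-distributed
eigenvectors and deterministic eigenvalues, with bounded condition number and
$N\Upop/2\to h<\infty$. Then \eqref{eq:limit} holds in probability over the
eigenvectors.
\end{corollary}

\begin{proof}
The traceless part $\Sigma^\circ$ satisfies
$\|\Sigma^\circ\|_F^2/\tr\Sigma^2=\Upop/(1+\Upop)$ and
$\|\Pi\Sigma\|_F^2=\|\Sigma^\circ\|_F^2-\|P_L\Sigma^\circ\|_F^2$. The group $O(p)$
acts irreducibly on traceless symmetric matrices. Hence
\[
  \E\|P_L\Sigma^\circ\|_F^2=\frac{\dim L-1}{p(p+1)/2-1}\,\|\Sigma^\circ\|_F^2 ,
\]
and the fraction tends to zero. So the hypothesis of Theorem~\ref{thm:power}(b)
holds in probability. Apply the theorem along almost surely convergent
subsequences.
\end{proof}

For unequal sensor variances, the dimension condition holds whenever
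$p/\sqrt n\to\infty$. This is close to the whole testable range: by
Theorem~\ref{thm:sensors}(d), for almost every $G$ no exact test is informative
once $p(p+1)\le2n$.

\section{Related Work}\label{sec:related}

\paragraph{Tests of covariance structure.} The problem and the reduction to the
complement come from \citet{gg2026}. Linear covariance models go back at least to
\citet{anderson1973}. \citet{zheng2019} test such models in high dimension, with
asymptotic calibration. Our $X_m$ is a projected, blocked version of the
$U$-statistics of \citet{chen2010} and \citet{cai2013}, and its martingale analysis
follows theirs. Theorem~\ref{thm:power} adds a level that is exact at finite $N$
over the whole noise model, including its ill-conditioned members.

\paragraph{Similar tests.} Our exact tests are classically called similar, and
their link with bounded completeness is due to \citet{lehmann1950}. Combining
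observations into contrasts with a known variance relation, as \eqref{eq:cos} does,
is the idea behind the Behrens--Fisher test of \citet{scheffe1943}.
\citet{wijsman1958} and \citet{linnik1968} construct similar tests in exponential
families with polynomial constraints by applying differential operators. That
method uses a Lebesgue density for the full sufficient statistic, which
$Z^\top Z$ has only when $N\ge p$. \citet{mattner1993} gives location families that
are boundedly complete but not complete. \citet{mccormack2025} studies the
existence of unbiased tests by algebraic methods.

\paragraph{Phase retrieval.} The count $2p-1$ behind Theorem~\ref{thm:sensors}(a) is
due to \citet{balan2006}. The count $4p-6$ behind (c) is due to \citet{evans2020},
who introduced conjugate phase retrieval. We included short proofs for
completeness. \citet{heinosaari2013} bound the number of measurements in complex
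phase retrieval through non-embedding theorems. Lemma~\ref{lem:top} follows that
idea, using the integrality method of \citet{atiyah1959} on a quadric.

\paragraph{Spectral synthesis and martingales.} Step 3 of Theorem~\ref{thm:two} is a
spectral synthesis argument. \citet{schwartz1948} showed that the Fourier transform
of a bounded function can carry a normal derivative along a curved surface.
\citet{domar1971} and \citet{muller1982} study how synthesis depends on the geometry
of the surface. The recursion \eqref{eq:V} is a discrete delta hedge of a smoothed
digital payoff. \citet{koning2025} use the martingale of conditional rejection
probabilities to build sequential tests.

\paragraph{What is added here.} Lemma~\ref{lem:trunc} gives a bounded, exactly
centred statistic from three observations in any dimension.
Theorem~\ref{thm:two} shows that below three observations an informative exact
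test exists only when the elementary test \eqref{eq:cos} does. Together they
determine the least sample size for every linear covariance hypothesis that
contains the identity.

\section{Discussion and Limitations}

Exactness in the test of \citet{gg2026} does not depend on white noise. It extends
to every linear Gaussian noise model of Section~\ref{sec:setup}. The blind spot
grows from $\spn(I_p)$ to $L$, and up to three realisations are needed before any
exact test is informative.

For unequal variances the obstruction at $N=2$ concerns bases that fill at least
about three quarters of the observation space. With a small basis, one realisation
already allows an informative exact test, and the relevant result is
Theorem~\ref{thm:power}. Theorem~\ref{thm:sensors} leaves at most $2s(p-2)+1$ values
of $n$ undecided for each $p$. In that window $N_*$ is two or three, and
Theorem~\ref{thm:two} decides between them for any given $G$. We do not claim that
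six is optimal in Theorem~\ref{thm:three}(b).

The limit in Corollary~\ref{cor:full} cannot be dropped. Under diagonal noise,
choose $0\neq v\perp\range(G)$ with $v_j=0$. If the basis is correct, then
$\operatorname{sign}(v^\top y)\operatorname{sign}(y_j)$ is a fair coin for a single
observation $y$. Out-of-basis variation can bias this coin at any finite prior
scale.

Gaussianity is used throughout. The constructions rely on rotating independent
realisations into one another, and the lower bound does not exclude power against
non-Gaussian fields. The power formula is asymptotic, and we have not measured its
accuracy at finite $(N,p)$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:top}}\label{app:top}

This appendix supplies the existence statement behind
Theorem~\ref{thm:sensors}(b). It uses two standard facts \citep{lawson1989}.
\begin{itemize}\itemsep2pt
\item[(F1)] Let $\nu$ be an oriented real vector bundle of rank $k$ on a compact
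manifold, with Pontryagin roots $y_j^2$. If an integral class $c'$ reduces to
$w_2(\nu)$ modulo two, then there is a complex spinor bundle with Chern character
$2^{\lfloor k/2\rfloor}e^{c'/2}\prod_j\cosh(y_j/2)$.
\item[(F2)] For any topological complex vector bundle $S$ on a compact complex
manifold $Q$, the number $\int_Q\operatorname{ch}(S)\operatorname{td}(Q)$ is an
integer.
\end{itemize}
Assume $L^\perp\cap\cD_2=\{0\}$. We show that $\dim L\ge4p-7-2s(p-2)$.

\emph{A complementary bundle.} Let $Q=\{[\theta]:\theta^\top\theta=0\}$ be the smooth
quadric in $\mathbb P=\mathbb{CP}^{p-1}$, and let $c$ be the hyperplane class. The
planes $\spn(\operatorname{Re}\theta,\operatorname{Im}\theta)\subset\R^p$ form an
oriented bundle $E$ on $Q$. Taking real parts identifies it with the real bundle
underlying $\mathcal O(-1)$. Let $P_E$ be the orthogonal projection onto a fibre, and
consider the bundle map
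\[
  \operatorname{Hom}(E,\R^p)\to Q\times L,\qquad
  M\mapsto P_L\big(MP_E+(MP_E)^\top\big).
\]
The argument of $P_L$ lies in $\cD_2$. So $M$ is in the kernel exactly when $MP_E$ is
skew, that is, when $M$ is a skew endomorphism of the fibre. Since $E$ is oriented,
the kernel is a trivial line bundle. Let $\nu$ be the orthogonal complement of the
image. Then $E^{\oplus p}\oplus\nu$ is trivial, and $\nu$ has rank
$k=\dim L+1-2p$.

\emph{Its spinor bundle.} It follows that $\nu$ is orientable, that
$w_2(\nu)\equiv pc$ modulo two, and that the rational Pontryagin class of $\nu$ is
$(1+c^2)^{-p}$. Put $x=1-e^{-c}$. By (F1) there is a complex bundle $S$ with
\[
  \operatorname{ch}(S)=2^{\lfloor k/2\rfloor}e^{pc/2}\cosh(c/2)^{-p}
  =2^{\lfloor k/2\rfloor}(1-x/2)^{-p}.
\]

\emph{Integrality.} The normal bundle of $Q$ is $\mathcal O(2)$, and
$1-e^{-2c}=2x(1-x/2)$. So for every power series $g$,
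\[
  \int_Qg(x)\operatorname{td}(Q)
  =\int_{\mathbb P}2x(1-x/2)\,g(x)\operatorname{td}(\mathbb P).
\]
For $0\le j\le p-1$, the integral $\int_{\mathbb P}(1-x)x^j\operatorname{td}(\mathbb P)$
is the Euler characteristic of $\mathcal O(-1)$ on $\mathbb{CP}^{p-1-j}$. It equals
one if $j=p-1$ and zero otherwise. Apply (F2) to $S\otimes\mathcal O(-1)$, whose
Chern character is $(1-x)\operatorname{ch}(S)$. The coefficient of $x^{p-1}$ in
$2^{\lfloor k/2\rfloor+1}x(1-x/2)^{1-p}$ must be an integer. That coefficient is
\[
  2^{\lfloor k/2\rfloor+3-p}\binom{2p-4}{p-2}.
\]
By Kummer's theorem, the exponent of two in the binomial coefficient is $s(p-2)$.
Hence $k\ge2p-6-2s(p-2)$, and $\dim L=k+2p-1\ge4p-7-2s(p-2)$. \qed

\section{Proof of Theorem~\ref{thm:power}(b)}\label{app:power}

This appendix proves the power formula \eqref{eq:limit}. We show that $V_i$ follows
$\delta\alpha+(1-\delta)F(s_i,X_i)$ and that $X_m$ is asymptotically $\Nor(h,1)$. All
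order symbols are uniform in $i\le m$.

\emph{Step 0: normalisation.} By scale invariance, assume that the eigenvalues of
$\Sigma$ lie in a fixed interval $[c_0,1]$ with $c_0>0$. We have
$\E(z_1^\top z_2)^2=\tr\Sigma^2$ and $\E(z_1^\top z_2)^4\le9(\tr\Sigma^2)^2$. So
$\hat a/\tr\Sigma^2\to1$ in probability. Since $\hat a$ is independent of the triples
and $\phi_\delta$ is bounded, it suffices to treat deterministic $\hat a$ with this
limit. Put $\tau=m\hat a/3\asymp mp$ and $M=\Pi\Sigma=\E Y_i$. Then
$\|M\|_F^2=O(p/m)$. With $R_i=\sum_{j<i}(Y_j-M)$,
\[
  B_i=\big((i-1)M+R_i\big)/\tau .
\]

\emph{Step 1: moments.} The covariance operator of $Y_i$ is
$\cC=\frac23\Pi\mathcal S\Pi$, where $\mathcal S(B)=\Sigma B\Sigma$ on $\Sym_p$. The
operator $\mathcal S$ has norm at most one, and
$\tr\mathcal S^2=\frac12\{(\tr\Sigma^2)^2+\tr\Sigma^4\}$. The difference
$\mathcal S-\Pi\mathcal S\Pi$ has rank at most $2\dim L=o(p^2)$. Thus
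\[
  \tr\cC^2=\big(\tfrac29+o(1)\big)(\tr\Sigma^2)^2,\qquad \tr\cC^4=O(p^2).
\]
Also $\E\|Y_i\|_F^4\le\E|z_1|^8=O(p^4)$. Independence of the triples gives
\begin{gather*}
  \E\|R_i\|_F^4=O(m^2p^4),\qquad \E\ip{R_i}M^2=O(p),\qquad
  \E\ip{R_i}{\cC R_i}=(i-1)\tr\cC^2,\\
  \Var\ip{R_i}{\cC R_i}\le m\,O(p^4)+2m^2\tr\cC^4=o(m^2p^4).
\end{gather*}

\emph{Step 2: the increments.} Given the earlier triples, $D_i$ has mean
$e_i=\ip{B_i}M$ and variance $v_i=\ip{B_i}{\cC B_i}$. Step 1, together with
$\|(i-1)M\|_F^2=O(mp)$ and $N/m\to3$, gives
\begin{equation}\label{eq:ev}
  \E\Big|e_i-\frac{2hi}{m^2}\Big|=o(m^{-1}),\qquad
  \E e_i^2=O(m^{-2}),\qquad
  \E\Big|v_i-\frac{2i}{m^2}\Big|=o(m^{-1}).
\end{equation}
Let $C_i=Z_iB_iZ_i^\top$. Conditionally, the entries of $C_i-e_iI_3$ are centred
Gaussian quadratic forms of variance $O(\|B_i\|_F^2)$. Their conditional fourth
moments are therefore $O(\|B_i\|_F^4)$. Since $\E\|B_i\|_F^4=O(m^{-2})$,
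\begin{equation}\label{eq:four}
  \sum_i\E(D_i-e_i)^4\le\sum_i\E\|C_i-e_iI_3\|^4=O(m^{-1}).
\end{equation}
By \eqref{eq:ev} and \eqref{eq:four}, $\max_i\|C_i\|\to0$ in probability. Moreover
$\sum_ie_i\to h$ and $\sum_iv_i\to1$ in probability, and \eqref{eq:four} is
Lyapunov's condition. The martingale central limit theorem
\citep[Corollary~3.1]{hall1980} gives $X_m\Rightarrow\Nor(h,1)$.

\emph{Step 3: a discrete It\^o formula.} The function $F$ has bounded derivatives of
every order on $[0,1]\times\R$. It satisfies $\partial_sF+\frac12\partial_x^2F=0$ and
$F(0,0)=\alpha$. With derivatives evaluated at $(s_{i-1},X_{i-1})$,
\begin{align*}
  F(s_i,X_i)-F(s_{i-1},X_{i-1})
  &=\partial_xF\cdot D_i+\tfrac12\partial_x^2F\cdot\big(D_i^2-s_i+s_{i-1}\big)\\
  &\quad+O\big(|D_i|^3+|D_i|/m+m^{-2}\big).
\end{align*}
The absolute remainders sum to $o_P(1)$, because $\max_i|D_i|=o_P(1)$ and
$\sum_iD_i^2=O_P(1)$. For the second term, write
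\[
  D_i^2-s_i+s_{i-1}=\big[(D_i-e_i)^2-v_i\big]
  +\big[v_i-s_i+s_{i-1}+2e_i(D_i-e_i)+e_i^2\big].
\]
The weights $\partial_x^2F$ are bounded and predictable. By \eqref{eq:four}, the first
bracket contributes a martingale with second moment $O(m^{-1})$, whose maximum is
$o_P(1)$ by Doob's inequality. By \eqref{eq:ev}, the second bracket has $L^1$ norm
$o(m^{-1})$. Hence $\widetilde V_i:=\alpha+\sum_{j\le i}\lambda_jD_j$ satisfies
\begin{equation}\label{eq:track}
  \max_{i\le m}\big|\widetilde V_i-\delta\alpha-(1-\delta)F(s_i,X_i)\big|\to0
  \quad\text{in probability}.
\end{equation}

\emph{Step 4: the truncation and the barrier are inactive.} The quantity
$\delta\alpha+(1-\delta)F$ lies in $[6b,1-6b]$, and the $\lambda_i$ are uniformly
bounded. So, with probability tending to one, $\widetilde V_i\in[3b,1-3b]$ and
$\|\lambda_iC_i\|\le b$ for all $i$. On that event, Lemma~\ref{lem:trunc}(b) and
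induction in \eqref{eq:V} give $V_i=\widetilde V_i$ for all $i$. By \eqref{eq:track}
and bounded convergence,
\[
  \E_\Sigma V_m\to\delta\alpha+(1-\delta)\,\E F(1,X),\qquad X\sim\Nor(h,1).
\]
Finally $\E F(1,X)=\PhiN\big(h/\sqrt{1+\delta}-z_\alpha\big)$, which gives
\eqref{eq:limit}. \qed

\end{document}
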